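\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\BReach}{\mathrm{BoundedReach}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\out}{\mathit{out}}

\title{Shortest Witnesses for Visibly Pushdown Parameters: A Decidable Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A fixed temporal formula with visibly pushdown parameters can be checked against finite systems in polynomial time, but this bound hides large differences between formulae. We classify all visibly pushdown languages $L$ by the length of shortest witnesses for $E\mathcal{F}^{L}p$, that is, by their rational index. There are exactly two cases. In the first, every positive instance with $n$ states has a witness of length $2^{(\log n)^{O(1)}}$, and both model checking and computing the length of a shortest witness are in NC. In the second, some instances need witnesses of length $2^{\Omega(n)}$, and model checking with a length bound written in binary is P-complete. It is decidable which case holds. The same decidable gap in length holds for lasso counterexamples to every LTL[VPL] formula. For $E\mathcal{F}^{L}p$ without a length bound, we obtain a dichotomy between NC and P-completeness for classes of parameters that are closed under intersection and inverse nesting-preserving morphisms.
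\end{abstract}

\section{Introduction}
Temporal logics with language parameters attach a formal language to a modality. The formula $E\mathcal{F}^{L}p$, for instance, asks for a path to a $p$-state whose actions form a word of $L$. Axelsson et al.\ \cite{Axelsson} introduced such parameters for CTL. Gutsfeld, M\"uller-Olm and Dielitz \cite{GMD} carried them over to LTL, CTL$^+$ and CTL$^*$. Among the classes they study, the visibly pushdown languages (VPL) are the largest for which model checking stays decidable. On finite systems it is in P for every fixed formula.

Individual parameters behave very differently within this bound. Well-bracketed words over one pair of brackets always have witnesses of quadratic length \cite{Chistikov}. With two pairs, witnesses can be exponentially long and the problem is P-complete \cite{Pierre,UVG}. Telling such languages apart is an old problem. The worst-case length of a shortest witness is the \emph{rational index} of Boasson, Courcelle and Nivat \cite{BCN}, and the complexity question is that of parallelising chain Datalog programs \cite{UVG,AP}. The known answers consist of sufficient conditions and of a dichotomy for grammars with one recursive rule. For context-free languages in general, intermediate rational indices such as $2^{\Theta(\sqrt n)}$ occur \cite{PF}.

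We prove that visibly pushdown languages have a gap. The rational index is either at most quasi-polynomial or at least $2^{\Omega(n)}$, and one can decide which. The same line determines the complexity of model checking $E\mathcal{F}^{L}p$ with a binary bound on the witness length: it is in NC on the first side and P-complete on the second. Without a length bound, the first side remains in NC. On the second side we prove P-completeness for the intersection of two inverse morphic images of $L$, but not for $L$ alone. The gap in length, its decidability and the NC algorithm extend to all LTL[VPL] formulae.

The main step shows that a single pattern, which we call a \emph{doubler}, accounts for all very long witnesses. A long shortest path must perform some subcomputation twice, and one would like to iterate this repetition. However, a graph that uses the same states for two calls cannot tell them apart. It therefore also has paths that repeat the stretch between the calls, and the language may accept such repetitions as a substitute for the subcomputation. Minimality does not exclude this, because repeating makes the path longer. We find a repetition at a place where every noticeable saving can be enlarged until it outweighs the cost of all repetitions.

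Sections~\ref{sec:prelim} and~\ref{sec:logics} fix the automata, logics and decision problems. Section~\ref{sec:doublers} defines doublers and extracts them from long shortest paths. Section~\ref{sec:mc} proves the dichotomies, and Section~\ref{sec:conclusion} discusses open questions and related work.

\section{Preliminaries}\label{sec:prelim}
A pushdown alphabet $\Sigma$ is partitioned into calls, returns and internal letters. The set $W$ of \emph{well-matched} words is the least set that contains $\varepsilon$ and the internal letters and is closed under concatenation and under $y\mapsto cyr$ for calls $c$ and returns $r$. A \emph{context} is a pair $(\lambda,\rho)$ of words with $\lambda\rho\in W$.

We use the nondeterministic visibly pushdown automata (VPA) of \cite{AM}, with B\"uchi acceptance on infinite words. They may read returns on the empty stack and may accept with pending calls. On finite words, their languages are effectively closed under Boolean operations, and emptiness is decidable \cite{AM}. A morphism between pushdown alphabets is \emph{nesting-preserving} if it maps internal letters into $W$, calls into $W\Sigma_{call}W$ and returns into $W\Sigma_{ret}W$. VPL is effectively closed under inverses of such morphisms, since an automaton can simulate the image of a letter in one step.

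Fix a VPA $\mathcal{A}$. The \emph{value} $\eta(y)$ of $y\in W$ records whether $y$ is empty, the pairs of states between which $\mathcal{A}$ can read $y$, and the pairs between which it can do so through a final state. The values form a finite computable monoid $H$. We put $m=|H|$ and write $H^+$ for the values of non-empty words. Replacing a well-matched factor by one of equal value changes neither acceptance nor the value of a surrounding well-matched word. Hence every context induces a map $[\lambda,\rho]\colon H\to H$.

An \emph{outline} is a finite or infinite word over $H^+\cup\Sigma_{call}\cup\Sigma_{ret}$ in which no return occurs after a call. Its \emph{instances} arise by replacing each value by a word with that value. Every word is an instance of an outline: keep the unmatched letters and cut the rest into finite well-matched factors. There is a finite automaton $\mathcal{B}$, on the states of $\mathcal{A}$, that accepts an outline iff $\mathcal{A}$ accepts its instances. It reads a value by the pairs recorded in it, ignores the symbol pushed at a call, and reads returns as on the empty stack. On infinite words it has accepting transitions.

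A \emph{graph} has $n\ge2$ states, an initial state and $\Sigma$-labelled edges. An edge labelled by a non-empty word abbreviates a chain of fresh states. We often treat a path as its label. Paths are \emph{parallel} if they have the same first and the same last state. A \emph{block} of a path is an occurrence of a well-matched factor. The \emph{item} of a well-matched path $y$ from $p$ to $q$ is $(p,q,\eta(y))$. There are at most $N=n^2m$ items. The \emph{cost} of an item is the least length of a path with that item, and a path of this length is \emph{optimal}. The \emph{depth} of a position is the number of calls pending there.

\begin{lemma}\label{lem:optimal}
Let $x$ be an optimal path.
\begin{enumerate}
\item All blocks of $x$ are optimal, all depths are at most $N$, and $|x|\le2^{O(N)}$.
\item Every block $y$ with $|y|\ge8N$ contains two adjacent blocks of length at least $|y|/(2N)$ each.
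\item Every factor of length $\ell$ contains a block of length at least $(\ell-2N)/(2N+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A block that is not optimal could be replaced by a shorter one. Strictly nested blocks therefore have different items, so a chain of them has at most $N$ members. This bounds the depths and the height of a binary parse tree of $x$, which gives~1.

For~2, descend from $y$. Pass from a concatenation of two non-empty blocks to the longer one, and otherwise from $cy'r$ to $y'$. After at most $N$ steps the length is at most one. Some step thus removes at least $(|y|-1)/N\ge|y|/(2N)>2$ edges, and this step splits a concatenation.

For~3, the factor has at most $N$ unmatched returns and $N$ unmatched calls. Removing them leaves at most $2N+1$ blocks.\qed
\end{proof}

For a set $I$ of items of non-empty paths in a graph $G$, we define a weighted graph $G_I$ with $O(n)$ vertices. A vertex consists of a state of $G$, a state of $\mathcal{B}$ and a bit recording whether a call has been read. An edge follows an item of $I$, a call edge of $G$ or, while the bit is unset, a return edge of $G$, together with a matching transition of $\mathcal{B}$. Items are weighted by their cost and letters by one. The accepting paths of $G_I$ describe the accepted paths of $G$ that have an outline whose blocks have items in $I$.

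\section{Logics}\label{sec:logics}
We use the logics LTL[VPL] and CTL$^+$[VPL] of \cite{GMD} on finite Kripke transition systems (KTS). A path satisfies $\varphi\,\mathcal{U}^{L}\psi$ if, for some $k$, its first $k$ actions form a word of $L$, $\psi$ holds at position $k$, and $\varphi$ holds at all earlier positions. As usual, $\mathcal{F}^{L}\psi$ stands for $true\;\mathcal{U}^{L}\psi$.

\subsection{Reachability Formulae}
Model checking $E\mathcal{F}^{L}p$ is a problem on graphs with a set of target states. (Adding a sink turns such a graph into a KTS.) A \emph{witness} is a path from the initial state to a target with label in $L$. For fixed $L$ we consider two problems:
\begin{itemize}
\item $\Reach(L)$: does a given graph have a witness?
\item $\BReach(L)$: given a graph and a number in binary, is there a witness of at most that length?
\end{itemize}
The \emph{rational index} of $L$ maps $n$ to the greatest length of a shortest witness, taken over all graphs with at most $n$ states that have a witness. We call $L$ \emph{short} if its rational index is at most $2^{(\log n)^{O(1)}}$ and \emph{long} if it is at least $2^{\Omega(n)}$. All hardness results are under logspace reductions.

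\subsection{Linear-Time Formulae}
A trace of a KTS is an infinite word of pairs consisting of a state label and an action. We use the following result.

\begin{theorem}[\cite{GMD,Bozzelli}]\label{thm:ltl}
From an LTL[VPL] formula one can construct a B\"uchi VPA that accepts exactly the traces violating it.
\end{theorem}

A \emph{lasso} is a path $xy^\omega$ from the initial state, and its length is $|x|+|y|$. We define short and long formulae as above, with violating lassos in place of witnesses.

\section{Doublers}\label{sec:doublers}
\subsection{Definition and Basic Properties}
A \emph{fork} is a tuple $(\alpha,a,b,a',b',\beta)$ of words such that $\alpha\beta$, $ab$, $ab'$, $a'b$ and $a'b'$ are well-matched and the words
\[u=\alpha a,\qquad v=ba',\qquad w=b'\beta\]
are non-empty. For $t_0,\dots,t_k\in W$ with values $h_0,\dots,h_k$, the word $ut_0vt_1\cdots vt_kw$ is well-matched. We denote its value by $f(h_0,\dots,h_k)$. For $k=0$ the word is $\alpha(at_0b')\beta$, and for $k\ge1$ it is
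\begin{equation}\label{eq:fork}
\alpha\,(at_0b)\,(a't_1b)\cdots(a't_{k-1}b)\,(a't_kb')\,\beta .
\end{equation}

\begin{definition}
A \emph{doubler} consists of a fork, a word $z\in W$ and sets $D\subseteq V\subseteq H^+$ such that $g=\eta(z)$ lies in $V\setminus D$ and, for all $h_0,\dots,h_k\in V$:
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item $f(g,g)=g$ and $f(h_0,\dots,h_k)\in V$;
\item $f(h_0,\dots,h_k)\in D$ if $k=0$ or $h_0\in D$ or $h_k\in D$.
\end{enumerate}
\end{definition}

One may think of $D$ as the damaged values. An undamaged node needs an undamaged first child and a different, undamaged last child. Nothing is required of the children in between.

The \emph{trees} of height $d$ are the sequences over $\{u,v,w,z\}$ given by $T_0=\{z\}$ and $T_{d+1}=uT_d(vT_d)^*w$. The \emph{complete} trees are $z_0=z$ and $z_{d+1}=uz_dvz_dw$. Values and lengths of trees refer to the words they spell, so
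\[|z_d|=2^d(|z|+|uvw|)-|uvw|\ge2^d .\]
Let $C_d$ be the graph with the edge $\inn_0\xrightarrow{z}\out_0$ and, for $1\le i\le d$, the edges
\[\inn_i\xrightarrow{u}\inn_{i-1},\qquad \out_{i-1}\xrightarrow{v}\inn_{i-1},\qquad \out_{i-1}\xrightarrow{w}\out_i .\]
It has $O(d)$ states, and its paths from $\inn_d$ to $\out_d$ are the trees of height $d$.

\begin{lemma}\label{lem:trees}
Every tree has its value in $V$, and $z_d$ has value $g$. Every other tree of height $d$ has its value in $D$ or is strictly longer than $z_d$.
\end{lemma}
\begin{proof}
The first sentence follows from (D1) by induction. By (D2), a tree of height $d+1$ with value outside $D$ has at least two children, and the first and last have values outside $D$. By induction its length is at least $|uvw|+2|z_d|=|z_{d+1}|$. Equality forces exactly two children, both complete.\qed
\end{proof}

The \emph{relation} of a word without unmatched returns is the set of pairs of states between which $\mathcal{A}$ can read it. The \emph{type} of a context $(\lambda,\rho)$ consists of $[\lambda,\rho]$ and the relation of $\lambda$. The type of a fork consists of the types of its five contexts and records which of its six words are empty.

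\begin{lemma}\label{lem:types}
The finite sets of types of contexts and of forks are computable. Conditions (D1) and (D2) can be decided from $g$, $D$, $V$ and the type of the fork.
\end{lemma}
\begin{proof}
All quadruples $(a,b,a',b')$ arise from four empty words by three operations: prepend a well-matched word to $a$ or $a'$; append one to $b$ or $b'$; or simultaneously prepend calls to $a$ and $a'$ and append returns to $b$ and $b'$. The new type depends only on the old type and on the value or letters used. So the types are obtained by saturation. Contexts are generated in the same way. For the second claim, note that the product of the middle factors in~\eqref{eq:fork} ranges over the submonoid generated by $[a',b](V)$.\qed
\end{proof}

\subsection{From Long Optimal Paths to Doublers}
We now prove the main structural result. The colours in its statement are needed only for infinite words.

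\begin{theorem}\label{thm:extract}
For every constant $\chi$ there is a function $\theta(n)=2^{O((\log n)^{2m+2})}$ with the following property. Let the $n$ states of a graph be coloured with $\chi$ colours, and let $x$ be an optimal path with $|x|>\theta(n)$. Then there are a doubler and a context $(\lambda,\rho)$ such that:
\begin{enumerate}
\item $\lambda uzvzw\rho$ is a path with the item and length of $x$. Its two occurrences of $z$ are the same path, and $u$ and $z$ start in states of the same colour.
\item Every element of $V$ is the value of a path parallel to $z$ of length at most $\frac32|z|$.
\item Every element of $[\lambda,\rho](D)$ is the value of a path parallel to $x$ and shorter than $x$.
\end{enumerate}
\end{theorem}

We use the parameters
\[P=32mN,\qquad \ell=\lceil\log_2(N(N+1))\rceil+1,\qquad T=\chi m4^m,\qquad E=2T\ell+2 .\]
Put $M_0=P$, $M_{j+1}=M_j^E$ and $\theta(n)=M_{2m+1}$. Since $E=O(\log n)$, this has the stated order.

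A \emph{saving} of a block $y$ from $p$ to $q$ is a number $|y|-c$, where $c$ is the cost of some item $(p,q,h)$. Every block has at most $m$ savings. A \emph{$(\delta,\Delta)$-cut} of $y$ is a pair of adjacent blocks inside $y$, each of length at least $\Delta$, neither of which has a saving in $[\delta,\Delta)$. On either side of such a cut, a value that can be reached with $\delta$ fewer edges can also be reached with $\Delta$ fewer edges. We first find a region of $x$ in which cuts exist everywhere.

\begin{lemma}\label{lem:region}
There are a block $y^*$ of $x$ and numbers $M\ge P$ and $\delta\ge1$ with $|y^*|=\delta M^E$ such that every block $y$ inside $y^*$ with $|y|>\delta M$ has a $(\delta,|y|/M)$-cut.
\end{lemma}
\begin{proof}
Suppose not. We construct nested blocks $y_{2m},y_{2m-1},\dots,y_{-1}$ and put $\delta_j=|y_j|/M_{j+1}$. Start with $y_{2m}=x$, so that $\delta_{2m}\ge1$. For $j=2m,\dots,0$, the choice $(y_j,M_j,\delta_j)$ fails. Hence $y_j$ contains a block $y_{j-1}$ with $\delta_{j-1}>\delta_j$ that has no $(\delta_j,\delta_{j-1})$-cut.

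We have $|y_{-1}|>P$. By Lemma~\ref{lem:optimal}, $y_{-1}$ contains two adjacent blocks of length at least $|y_{-1}|/P=\delta_{-1}$. They lie inside every $y_{j-1}$ and are long enough to form a $(\delta_j,\delta_{j-1})$-cut of it. So each of the $2m+1$ disjoint intervals $[\delta_j,\delta_{j-1})$ contains a saving of one of them. But together they have at most $2m$ savings.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:extract}]
Fix $y^*$, $M$ and $\delta$ as in Lemma~\ref{lem:region}.

\smallskip\noindent\emph{Step 1: splitting a block.}
Let $y$ lie inside $y^*$ with $|y|\ge\delta M^2$. Put $\Delta=|y|/M$ and $\mu=\Delta/(2m)$. Then $\mu\ge16N\delta$. Choose a $(\delta,\Delta)$-cut $(y_L,y_R)$ of $y$. Take the last $\lfloor\mu\rfloor$ edges of $y_L$ and the first $\lfloor\mu\rfloor$ edges of $y_R$, and omit from each the edge next to the cut. By Lemma~\ref{lem:optimal}, each of these two factors contains a block of length at least
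\[\frac{\mu-2-2N}{2N+1}\ \ge\ \frac{\mu}{4N}\ \ge\ \frac{\Delta}{P}\ \ge\ \frac{|y|}{M^2}.\]
We call these two blocks the \emph{children} of $y$. By the choice of $E$, all descendants of $y^*$ up to generation $T\ell$ have length at least $\delta M^2$.

\smallskip\noindent\emph{Step 2: finding repetitions.}
We construct nested blocks $x_0=y^*,x_1,\dots,x_T$. The block $x_i$ has $2^\ell>N(N+1)$ descendants $\ell$ generations below it. Two of them have the same item and start at the same depth. Call the left one $x_{i+1}$ and the right one $x'_{i+1}$. Both are optimal, so they have the same length.

Let $(y_L,y_R)$, $\Delta$ and $\mu$ belong to the split of their last common ancestor, and write
\[x_i=\alpha\,y_L\,y_R\,\beta,\qquad y_L=a\,x_{i+1}\,b,\qquad y_R=a'\,x'_{i+1}\,b' .\]
Then $|x_{i+1}b|\le\mu$ and $|a'x'_{i+1}|\le\mu$, and $a$, $b$, $a'$, $b'$ are non-empty. Since the depths agree, $(\alpha,a,b,a',b',\beta)$ is a fork. Let $f_i$ be its function.

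\smallskip\noindent\emph{Step 3: comparing costs.}
For $0\le i\le T$, consider the non-empty well-matched paths parallel to $x_i$. Let $V_i$ be the set of values of those of length at most $\frac32|x_i|$. Let $D_i$ be the set of values of those of length at most $|x_i|-\delta$. We claim that for $i<T$ and $h_0,\dots,h_k\in V_{i+1}$, the value $f_i(h_0,\dots,h_k)$ lies in $V_i$, and that it lies in $D_i$ if $k=0$ or $h_0\in D_{i+1}$ or $h_k\in D_{i+1}$.

Let $t_0,\dots,t_k$ be optimal paths parallel to $x_{i+1}$ with these values. If $k=0$, the path $\alpha at_0b'\beta$ has length at most
\[|x_i|-2|x_{i+1}|+\tfrac32|x_{i+1}|\le|x_i|-\delta .\]

Let $k\ge1$. Then~\eqref{eq:fork} is a path parallel to $x_i$. Each middle factor $a't_jb$ is a well-matched cycle of length at most $2\mu$ at the state between $y_L$ and $y_R$. If two prefixes of this sequence of cycles have the same value, we delete the cycles between them. This preserves the value and eventually leaves at most $m-1$ cycles. The factors $at_0b$ and $a't_kb'$ exceed $y_L$ and $y_R$ in length by at most $\mu/2$ each. The resulting path therefore has length at most
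\[|x_i|+(2m-1)\mu\le|x_i|+\Delta\le\tfrac32|x_i| .\]

Now suppose that $h_0\in D_{i+1}$. Then $|at_0b|\le|y_L|-\delta$. Since $y_L$ has no saving in $[\delta,\Delta)$, we can replace $at_0b$ by a parallel path with the same value and length at most $|y_L|-\Delta$. The total length is then at most
\[|x_i|-\Delta+(2m-1)\mu=|x_i|-\mu\le|x_i|-\delta .\]
The case $h_k\in D_{i+1}$ is symmetric. This proves the claim.

\smallskip\noindent\emph{Step 4: closing the recursion.}
By the choice of $T$, there are $i<j$ such that $\eta(x_i)=\eta(x_j)$, $V_i=V_j$, $D_i=D_j$, and $x_i$ and $x_j$ start in states of the same colour. Put $z=x_j$, $V=V_j$ and $D=D_j$. As $z$ is optimal, $\eta(z)\in V\setminus D$.

Write $x_{i+1}=\gamma z\gamma'$. Comparing lengths shows that $[\gamma,\gamma']$ maps $V_j$ into $V_{i+1}$ and $D_j$ into $D_{i+1}$. Take the fork found in $x_i$ and change it to
\[(\alpha,\ a\gamma,\ \gamma'b,\ a'\gamma,\ \gamma'b',\ \beta).\]
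Its function is $f_i$ with $[\gamma,\gamma']$ applied to each argument. It maps $(g,g)$ to $\eta(x_i)=g$, and the remaining parts of (D1) and (D2) follow from Step~3.

Finally, write $x=\lambda x_i\rho$. Then $\lambda uzvzw\rho$ is $x$ with $x'_{i+1}$ replaced by $x_{i+1}$, which gives property~1. Property~2 holds because $V=V_j$, and property~3 because $D=D_i$.\qed
\end{proof}

\section{Model Checking}\label{sec:mc}
The upper bounds rest on the following weighted form of the parallel evaluation method of Ullman and Van Gelder \cite{UVG}.

\begin{lemma}\label{lem:costs}
For fixed $\mathcal{A}$, the costs of all items are computable in polynomial time. The items of cost at most $\theta(n)$ and their costs are computable in NC.
\end{lemma}
\begin{proof}
Items of cost at most one come from empty paths and internal edges. Suppose we know all items of cost at most $s$. Form a weighted graph on the $N$ triples $(p,q,h)$. An edge either surrounds a path by a call and a return, with weight $2$, or concatenates a known item on the left or right, with its cost as weight. Compute the distances from the items of cost at most one, starting with their costs.

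Each finite distance is the length of a path with the corresponding item. An optimal path of length at most $2s$ is found in this way, because the descent in the proof of Lemma~\ref{lem:optimal} only removes blocks of length at most $s$ or call--return pairs. So we now know all items of cost at most $2s$.

One round is in NC by repeated $(\min,+)$ matrix squaring. It takes $\lceil\log_2\theta(n)\rceil$ rounds to reach $\theta(n)$, and $O(N)$ rounds to find all items.\qed
\end{proof}

\subsection{Reachability Formulae}
Let $\mathcal{A}$ accept a language $L$ of finite words. A doubler \emph{separates} $L$ if there are words $\lambda,\rho$, not necessarily forming a context, such that $\lambda z\rho\in L$ and $\lambda t\rho\notin L$ for all $t\in W$ with $\eta(t)\in D$.

\begin{theorem}\label{thm:main}
Let $L$ be a visibly pushdown language.
\begin{enumerate}
\item If no doubler separates $L$, then $L$ is short. The problems $\Reach(L)$ and $\BReach(L)$ are in NC, and so is computing the length of a shortest witness.
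\item If some doubler separates $L$, then $L$ is long and $\BReach(L)$ is P-complete.
\end{enumerate}
Given a VPA for $L$, it is decidable which case holds.
\end{theorem}
\begin{proof}
\emph{Case 1.} Take a shortest witness and an outline of it. Its blocks are optimal. Suppose that one of them, $x$, is longer than $\theta(n)$. Apply Theorem~\ref{thm:extract} with one colour, and extend $\lambda$ and $\rho$ by the parts of the witness before and after $x$. Then $\lambda z\rho\in L$ by property~1 and (D1). If $\lambda t\rho\in L$ with $\eta(t)\in D$, then property~3 gives a shorter witness. So the doubler separates $L$, a contradiction.

Hence the length of a shortest witness is the least weight of an accepting path of $G_I$ that ends at a target, where $I$ consists of the items of cost between $1$ and $\theta(n)$. This weight is $O(n\theta(n))$, and it is computable in NC by Lemma~\ref{lem:costs}.

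\smallskip\noindent\emph{Case 2.} Place a path $\lambda$ before $C_d$ and a path $\rho$ after it. By Lemma~\ref{lem:trees}, the shortest witness in this graph is $\lambda z_d\rho$. The graph has $O(d)$ states, so $L$ is long. Membership of $\BReach(L)$ in P follows as in Case~1, using items of any cost.

For hardness, we reduce from the monotone circuit value problem \cite{Goldschlager}. We may assume that inputs and binary $\land$- and $\lor$-gates have one outgoing wire, and that fan-out is provided by copy gates with two outgoing wires. Let the gates be $1,\dots,d$ in topological order. We treat every wire as a Boolean register. Initially all registers are true, except those of wires leaving false inputs.

In step $i$, each register $c$ receives the disjunction of $r\land r'$ over a set $\Pi_i(c)$ of pairs $(r,r')$, evaluated on the old contents:
\begin{itemize}
\item If gate $i$ computes $c=r\land r'$, then $\Pi_i(c)=\{(r,r')\}$.
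\item If it computes $c=r\lor r'$, then $\Pi_i(c)=\{(r,r),(r',r')\}$.
\item If it copies $r$ to $c$ and $c'$, then $\Pi_i(c)=\{(r,c)\}$ and $\Pi_i(c')=\{(c,r)\}$. This is correct because $c$ is still true before the step.
\item The incoming wires of gate $i$ get the empty set. All remaining registers $c$ get $\{(c,c)\}$.
\end{itemize}
After step $d$, the output register holds the value of the circuit. In each step, every register occurs at most once as a first component and at most once as a second component.

Build a graph with an edge $\inn_0^c\xrightarrow{z}\out_0^c$ for each initially true register $c$ and, for each $(r,r')\in\Pi_i(c)$, the edges
\[\inn_i^c\xrightarrow{u}\inn_{i-1}^{r},\qquad \out_{i-1}^{r}\xrightarrow{v}\inn_{i-1}^{r'},\qquad \out_{i-1}^{r'}\xrightarrow{w}\out_i^c .\]
Each state has at most one outgoing $v$-edge and at most one outgoing $w$-edge. By induction, the complete tree $z_i$ therefore leads from $\inn_i^c$ to $\out_i^{c'}$ iff $c=c'$ and $c$ is true after step $i$.

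Attach $\lambda$ before $\inn_d^o$ and $\rho$ after $\out_d^o$, where $o$ is the output register. Forgetting registers maps the graph into $C_d$, so every path between these two states is a tree of height $d$. By Lemma~\ref{lem:trees}, a witness of length at most $|\lambda z_d\rho|$ exists iff the complete tree is such a path, that is, iff the circuit is true. The bound can be written in binary in logarithmic space.

\smallskip\noindent\emph{Decidability.} By Lemma~\ref{lem:types}, we can list all pairs $(g,D)$ that occur in doublers. Let $\Box$ be a new internal letter, and choose one word $t$ for each value. The words $\lambda\Box\rho$ with $\lambda t\rho\in L$ form a computable VPL. Separation for $(g,D)$ is non-emptiness of a Boolean combination of these languages.\qed
\end{proof}

Adding words to a language can move it across the gap. Write ordered trees with a call $\langle$, a return $\rangle$ and an internal letter $\bullet$. The language $L_2$ of trees in which every bracket has exactly two children is long: consider a graph that counts the depth up to $d$ and allows $\bullet$ only at depth $d$. Now add to $L_2$ all trees that have a node with at least three children. The result is short. Indeed, for a separating doubler, the word $\lambda\,u(uzw)vzvzw\,\rho$ would have to be rejected by (D2), but by~\eqref{eq:fork} it is a tree with such a node.

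\subsection{Two Modalities}
The length bound in Theorem~\ref{thm:main} serves to exclude paths that confuse two calls. A second modality can take over this task.

\begin{theorem}\label{thm:two}
Let $L$ be a long VPL. There are nesting-preserving morphisms $\sigma_1,\sigma_2$ such that, for $L_i=\sigma_i^{-1}(L)$, the problem $\Reach(L_1\cap L_2)$ is P-complete. So is model checking the fixed CTL$^+$[VPL] formula $E(\mathcal{F}^{L_1}p\land\mathcal{F}^{L_2}p)$ against finite KTS.
\end{theorem}
\begin{proof}
The upper bounds are in \cite{GMD}. Take a doubler that separates $L$ by $\lambda$ and $\rho$. The words $u$ and $uzv$ have no unmatched returns and equally many unmatched calls. The symmetric statement holds for $w$ and $vzw$. Cut these words into pieces with one unmatched letter each, leaving a well-matched word in one piece. Add a letter to $\Sigma$ for each ordered pair of corresponding pieces. Let $\sigma_1$ and $\sigma_2$ be the two projections, acting as the identity on $\Sigma$. We obtain words $o_0,o_1,c_0,c_1$ with the following images:
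\[\begin{array}{c|cccc}
&\ o_0\ &\ c_0\ &\ o_1\ &\ c_1\ \\\hline
\sigma_1\ &u&vzw&uzv&w\\
\sigma_2\ &uzv&w&u&vzw
\end{array}\]

Call a word \emph{admissible} if both images are well-matched with values in $V$, and \emph{intact} if moreover neither value is in $D$. Let $t$ be admissible. Then $o_itc_j$ is admissible by (D1). If it is intact, then $i=j$, since otherwise one of its images is $u\sigma_1(t)w$ or $u\sigma_2(t)w$. In that case (D2) shows that $t$ is intact as well. If both images of $t$ have value $g$, so do both images of $o_itc_i$.

We reduce from the value problem for layered monotone circuits in which every gate is the conjunction of a left and a right disjunction of gates from the layer below. Every monotone circuit can be put into this form in logarithmic space. Name the wires by distinct bit strings $e=e_1\cdots e_s$ of one length. Put $o_e=o_{e_1}\cdots o_{e_s}$ and $c_e=c_{e_s}\cdots c_{e_1}$.

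Every gate or input $q$ has states $\inn_q$ and $\out_q$. A true input has the edge $\inn_q\xrightarrow{z}\out_q$, and a false input has none. A gate has the edges
\[\inn_q\xrightarrow{u}q_1,\qquad q_2\xrightarrow{v}q_3,\qquad q_4\xrightarrow{w}\out_q .\]
A left wire $e$ from $r$ to $q$ contributes $q_1\xrightarrow{o_e}\inn_r$ and $\out_r\xrightarrow{c_e}q_2$. A right wire does the same with $q_3$ and $q_4$.

Follow a path from an $\inn$-state of a layer of gates until it first meets an $\out$-state of that layer. It reads $ut_0v\cdots vt_kw$, where each $t_j$ has the form $o_etc_{e'}$ for such a path $t$ one layer below. By induction it is admissible.

We claim that an intact path from $\inn_q$ to $\out_q$ of this kind exists only if $q$ is true. This is clear for inputs. For a gate, (D2) gives that $k\ge1$ and that $t_0$ and $t_k$ are intact. Comparing bits from the outside in, we find that each of them has $e=e'$ and an intact inner path. So $t_0$ enters and leaves along one left wire of $q$, and $t_k$ along one right wire of $q$. By induction the sources of both wires are true, and hence $q$ is true. Conversely, a true gate has such a path with both images of value $g$, again by induction.

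Attach $\lambda$ and $\rho$ at the output gate, and let $p$ hold only at the end of $\rho$. There is a witness in $L_1\cap L_2$ iff the circuit is true. A path meets $p$ at most once, so the CTL$^+$ formula expresses the same property.\qed
\end{proof}

Together with Theorem~\ref{thm:main}, this gives a dichotomy without length bounds.

\begin{corollary}
Let $U$ be a class of visibly pushdown languages that is closed under intersection and inverse nesting-preserving morphisms. Then $\Reach(L)$ is in NC for all $L\in U$, or it is P-complete for some $L\in U$.
\end{corollary}

\subsection{Linear-Time Formulae}
Infinite paths raise two further issues. A path may traverse $C_d$ many times with different values, and it may stay in $C_d$ forever.

\begin{theorem}\label{thm:omega}
Every LTL[VPL] formula is short or long, and it is decidable which. Model checking a fixed short formula against finite KTS is in NC.
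\end{theorem}
\begin{proof}
Let $\mathcal{A}$ be the automaton of Theorem~\ref{thm:ltl}, and view a KTS as a graph over the trace alphabet. For a doubler and a context $(\lambda,\rho)$, put $e=[\lambda,\rho]$, $V'=[a,b](V)$ and $V''=[a',b](V)$. Define the set of outlines
\[\mathit{Stuck}=\lambda\,\bigl(\alpha a+\alpha V'(V'')^*a'\bigr)^*\,\alpha V'(V'')^\omega ,\]
where $\lambda$, $\alpha$, $a$ and $a'$ stand for outlines of these words. A \emph{frame} is an infinite outline that may use a hole $\Box$ in place of a value. It is \emph{critical} if:
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item filling all holes with $e(g)$ gives an accepted outline;
\item filling the holes with arbitrary, possibly different, elements of $e(D)$ gives a rejected outline;
\item cutting the frame just before a hole, filling the earlier holes from $e(D)$ and appending an element of $\mathit{Stuck}$ always gives a rejected outline.
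\end{enumerate}
The critical frames form an $\omega$-regular language. It is computable from $g$, $D$, $V$ and the types of the fork and the context. By Lemma~\ref{lem:types}, we can therefore decide whether some doubler and context have a critical frame. We show that the formula is long if they do, and short otherwise.

\smallskip\noindent\emph{A critical frame exists.} Choose an ultimately periodic one and draw it as a lasso-shaped graph. Replace each value by a word with that value, and each hole by a fresh copy of $C_d$ placed between $\lambda$ and $\rho$. The graph has $O(d)$ edges and begins with a unique edge. Taking its edges as states turns it into a KTS with the same traces. By (F1) it has an accepted lasso.

A path that stays in a copy of $C_d$ forever reads there a word of the form $(u(tv)^*)^*u(tv)^\omega$, where the $t$ are trees. Preceded by $\lambda$, this is an instance of an outline in $\mathit{Stuck}$. By (F2) and (F3), every accepted path therefore completes some traversal of $C_d$ with a value outside $D$. By Lemma~\ref{lem:trees}, this traversal has at least $2^d$ edges, and it meets $\out_d$ only at its end. Any lasso containing it has length at least $2^d$.

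\smallskip\noindent\emph{No critical frame exists.} Let $G$ have an accepted path. Order the items of non-empty paths by cost, breaking ties arbitrarily. Let $I$ be the shortest initial segment such that $G_I$ has an accepting path. It suffices to show that all costs in $I$ are at most $\theta(n)$, for a suitable constant $\chi$. An accepting lasso of $G_I$ with $O(n)$ edges then expands to a lasso of length $O(n\theta(n))$. Moreover, Lemma~\ref{lem:costs}, followed by a B\"uchi emptiness test using all items of cost between $1$ and $\theta(n)$, is an NC algorithm.

Suppose that the last item $X$ of $I$ costs more than $\theta(n)$, and let $x$ be an optimal path for it. Call an outline of a path \emph{cheap} if its blocks have items in $I\setminus\{X\}$. This holds whenever they are all shorter than $x$. No cheap outline of a path from the initial state is accepted. Colour each state $p$ by the set of states that $\mathcal{B}$ can reach on cheap outlines of paths from the initial state to $p$, and apply Theorem~\ref{thm:extract} to $x$.

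Take the outline given by an accepting path of $G_I$, and replace the blocks with item $X$ by holes. We show that this frame is critical. Condition (F1) follows from property~1 and (D1), and (F2) follows from property~3.

For (F3), let $p$ and $p'$ be the states in which $u$ and $z$ start, and let $S$ be their common colour. By properties~1 and~2, the blocks in the definition of $\mathit{Stuck}$ are realised by paths shorter than $x$. The filled prefix followed by $\lambda$ is thus a cheap outline of a path to $p$, and it takes $\mathcal{B}$ into $S$. Every element of $\alpha a+\alpha V'(V'')^*a'$ is a cheap outline of a path from $p$ to $p'$, so it takes $\mathcal{B}$ from $S$ into $S$. Finally, every element of $\alpha V'(V'')^\omega$ is a cheap outline of a path from $p$, so it is not accepted from any state of $S$. The frame is therefore critical, a contradiction.\qed
\end{proof}

\section{Conclusion and Related Work}\label{sec:conclusion}
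Shortest witnesses for a visibly pushdown parameter, and shortest counterexamples to an LTL[VPL] formula, are at most quasi-polynomial or exponential in the worst case. The distinction is decidable, and it determines whether length-bounded reachability is in NC or P-complete. Two questions remain. We do not know whether every short VPL has polynomial rational index. We also do not classify $\Reach(L)$ for an individual long language $L$, or the model checking problem of an individual long LTL[VPL] formula.

The rational index was introduced in \cite{BCN}. Pierre \cite{Pierre} showed that it is $2^{\Theta(n^2/\log n)}$ for generators of the context-free languages. Polynomial bounds are known for one-counter languages \cite{Chistikov} and for grammars whose parse trees have bounded dimension \cite{SOG}. Pierre and Farinone \cite{PF} constructed context-free languages with index $2^{\Theta(n^{1/p})}$, so the gap in Theorem~\ref{thm:main} does not extend to all context-free languages. To our knowledge, no gap theorem or decision procedure was known for VPL.

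The connection between small derivations and NC is due to Ullman and Van Gelder \cite{UVG}. The closest earlier dichotomy is that of Afrati and Papadimitriou \cite{AP}. It needs no length bound, but covers only chain programs with one recursive rule. Rubtsov and Vyalyi \cite{RV} give sufficient conditions for $\Reach(L)$ to be P-complete or in NL. Shortest paths under language constraints were studied by Barrett, Jacob and Marathe \cite{BJM}. The hardness proof in Theorem~\ref{thm:main} is related to the P-completeness of matching a compressed word against an automaton \cite{MS}; in our reduction the compressed word is always a complete binary tree.

\end{document}
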